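# Sharp bounds on the gain from criterion space adaptivity in enclosure computations for nonconvex multiobjective mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
An enclosure of the nondominated set of a nonconvex multiobjective mixed-integer program can be certified by one branching tree in the decision space, or by a separate tree for each search zone in the criterion space. We determine how much the second approach can gain, measured in the number of leaves. The setting is a fixed number $k\ge2$ of linear objectives scaled to the unit cube, branching on single variables, and convex node relaxations that do not weaken under branching. If every zone lying $\varepsilon$ below the nondominated set has a tree with at most $s$ leaves, then one tree with $s^{O(\varepsilon^{-(k-1)/2})}$ leaves certifies the whole set to accuracy $2\varepsilon$, whatever its shape. The exponent is optimal up to a factor depending on $k$, even if each node is relaxed to the convex hull of its feasible points. In particular, there are mixed-binary linear programs for which two leaves per zone suffice, while a single tree is exponential in the number of variables. For piecewise McCormick relaxations of quadratically constrained programs, replacing zone-dependent relaxations of accuracy $\varepsilon$ by one relaxation of accuracy $2\varepsilon$ multiplies the number of breakpoints by $\Theta(\varepsilon^{-(k-1)})$ in the worst case.

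**Keywords** Mixed-integer nonlinear programming · Multiobjective optimization · Box enclosure · Branch-and-bound · Adaptive piecewise linear relaxation · Macbeath regions

**Mathematics Subject Classification** 90C11 · 90C26 · 90C29 · 90C57 · 52A27

## 1 Introduction

When several objectives compete, a solver has to find good compromises and to prove that no substantially better ones exist. An enclosure of the nondominated set of prescribed width records both achievements (cf. [11, 13, 19]). For nonconvex mixed-integer problems, the proof is obtained by subdividing the variable domains until convex relaxations become strong enough.

There are two ways to organize this subdivision. Decision space methods build one tree, whose leaves have to provide lower bounds for the entire nondominated set (cf. [8, 11, 13]). Criterion space methods treat each search zone separately. Link and Volkwein [19] proposed to let even the piecewise linear relaxation depend on the zone, and this idea is developed further in [12]. They contrast their method with decision space branch-and-bound and with the use of one fine relaxation. Their theory establishes correctness and finiteness, while the benefit of adaptivity is supported by experiments. For linear problems, experiments have similarly motivated branching on objective values (cf. [1, 14, 25]).

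In this paper, we determine the worst-case size of this benefit. We consider a fixed number $k\geq 2$ of linear objectives scaled to $[0,1]^k$, and arbitrary convex node relaxations that are monotone under branching. Let $\lambda(\varepsilon)$ be the number of leaves needed for the hardest zone at accuracy $\varepsilon$, and let $\tau(\varepsilon)$ be the number needed by one tree for all zones. Up to order $\varepsilon^{-(k-1)}$ zones have to be treated, and superimposing their trees gives a bound with this number in the exponent. Our main result is that its square root suffices:
$$\tau(2\varepsilon)\le\lambda(\varepsilon)^{C_k\,\varepsilon^{-(k-1)/2}} .$$
No assumption on the shape of the nondominated set is needed. We also show that the exponent is optimal up to the constant $C_k$. Thus, for a fixed accuracy the two approaches are polynomially related, with a degree of order $\varepsilon^{-(k-1)/2}$, and for growing accuracy they are exponentially far apart. The lower bound persists under all cutting planes that are valid for the feasible points of a node. For a single piecewise McCormick relaxation, in contrast, there is no square root saving (Theorem 7.1). All these results concern the best possible trees and relaxations. They do not account for the time needed to find them.

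To our knowledge, no such comparison has been available. The analysis of criterion space methods has concentrated on counting scalarizations and search zones (cf. [7, 17, 23]), and tree sizes have been studied for a single objective (cf. [5, 9, 15]). The exponent $(k-1)/2$ is familiar from the approximation of a fixed convex body by polytopes [6, 10] and from convex vector optimization [2]. Those results do not apply here, because our target is nonconvex and we have no control over how a relaxation changes after branching. Our proof uses Macbeath regions (cf. [4, 21]), the idea of counting small regions through their polars (cf. [3]), and Klartag's use of the logarithmic Laplace transform [18]. The new ingredient is a rule for selecting the next zone, together with its analysis in Theorem 4.5. The lower bound combines a midpoint argument, as in [9, 20], with long sums of variables, as in [15].

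The paper is structured as follows. Sect. 2 fixes the setting, and Sect. 3 relates enclosures to branching trees. Sect. 4 contains the geometric estimates, which are used in Sect. 5 to construct a single tree. Sect. 6 proves sharpness, and Sect. 7 treats piecewise linear relaxations. We conclude in Sect. 8.

## 2 Notations and definitions

Inequalities between vectors are meant componentwise, and $e$ is the all-one vector. We write $[k]:=\{1,\dots,k\}$, denote the Euclidean norm by $\|\cdot\|$ and the volume of $A\subseteq\mathbb R^d$ by $|A|$. Throughout, $k\ge2$ and
$$d:=k-1 .$$
The letters $c$ and $C$ stand for positive constants that depend only on $k$ and may change from line to line.

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in S,\tag{MOP}$$
where $f\colon\mathbb R^{n+m}\to\mathbb R^k$ is linear and $S$ is a nonempty compact subset of $X\cap(\mathbb R^n\times\mathbb Z^m)$ for a compact box $X$. The bounds of integer variables are integral in all boxes. The nondominated set is denoted by $\mathcal N$ and the upper image by $P:=f(S)+\mathbb R^k_+$.

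**Assumption 2.1** To every box $B\subseteq X$ a compact convex set $R(B)$ is assigned, such that

1. $S\cap B\subseteq R(B)$,
2. $B'\subseteq B$ implies $R(B')\subseteq R(B)$,
3. $f(R(X))\subseteq[0,1]^k$.

The last condition is a matter of scaling. The first two hold for the linear programming relaxation of a mixed-integer linear program, for the McCormick relaxation [22] of a quadratically constrained program, projected to the original variables, and for the strongest possible choice $R(B)=\operatorname{conv}(S\cap B)$.

**Definition 2.2** (1) A *branching* splits a box into its parts with $x_i\le\theta$ and $x_i\ge\theta$ for a continuous variable, or with $x_i\le\theta$ and $x_i\ge\theta+1$, $\theta\in\mathbb Z$, for an integer variable. A *tree* arises from $X$ by finitely many branchings. Its *size* is the number of its leaves.

(2) A set $R\subseteq\mathbb R^{n+m}$ *excludes* $y\in\mathbb R^k$ if no $x\in R$ satisfies $f(x)\le y$. A tree excludes $y$ if $R(B)$ does so for every leaf $B$. A set of points is excluded if each of its elements is.

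Thus, a tree excluding $y$ is a branch-and-bound proof that the zone $y-\mathbb R^k_+$ contains no attainable point.

A tree $\mathcal T$ can be *grafted* onto a box $B\subseteq X$: we perform its branchings on $B$ and omit those that do not split the current box. This increases neither size nor depth. Every resulting leaf lies in a leaf of $\mathcal T$, so it excludes everything that $\mathcal T$ excludes.

## 3 Enclosures and branching trees

We recall the notion of an enclosure (cf. [11, 17, 19]). For a finite set $N\subseteq f(S)$, the local upper bound set $U(N)$ is a finite set satisfying
$$\{y\in(-1,3)^k\mid y\notin N+\mathbb R^k_+\}=\bigcup_{u\in U(N)}\{y\in(-1,3)^k\mid y<u\}.\tag{1}$$
If $L$ is finite and $\mathcal N\subseteq L+\mathbb R^k_+$, then $E:=(L+\mathbb R^k_+)\cap(U(N)-\mathbb R^k_+)$ contains $\mathcal N$ and is called an *enclosure*. Its *width* is
$$w(E):=\max\Big\{\min_{i\in[k]}(u_i-\ell_i)\ \Big|\ \ell\in L,\ u\in U(N),\ \ell\le u\Big\}.$$

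The lower bounding task behind an enclosure is described by the following set.

**Definition 3.1** For $\varepsilon\ge0$, the set of points lying *$\varepsilon$ below* the nondominated set is
$$Y_\varepsilon:=\{y\in\mathbb R^k\mid y+\varepsilon e\notin P\}.$$

The set $Y_\varepsilon$ shrinks as $\varepsilon$ grows, and $y'\le y\in Y_\varepsilon$ implies $y'\in Y_\varepsilon$. Hence, a set $R$ excludes $Y_\varepsilon$ if and only if $f(R)\cap Y_\varepsilon=\emptyset$.

**Lemma 3.2** *Let $E$ be the enclosure given by $L$ and $N$.*

1. *If $w(E)<\varepsilon\le1$, then $(L\cup N)+\mathbb R^k_+$ contains no point of $Y_\varepsilon\cap[0,1]^k$.*
2. *If for every $\ell\in L$ there is $y\in N$ with $y\le\ell+\varepsilon e$, then $w(E)\le\varepsilon$.*

*Proof* Let $y\in Y_\varepsilon\cap[0,1]^k$. Neither $y$ nor $y+\varepsilon e$ belongs to $N+\mathbb R^k_+$. By (1), we have $y+\varepsilon e<u$ for some $u\in U(N)$. So $\ell\le y$ for some $\ell\in L$ would give $w(E)>\varepsilon$. This proves the first claim. If $w(E)>\varepsilon$ in the second claim, then $y<u$ for some $y\in N$ and $u\in U(N)$, which contradicts (1). □

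A decision space method ends with $f(R(B))\subseteq(L\cup N)+\mathbb R^k_+$ for every leaf $B$, since a leaf either contributes to $L$ or is discarded by means of $N$. If it returns an enclosure of width less than $\varepsilon$, its tree therefore excludes $Y_\varepsilon$. A criterion space method may distribute this task over many trees.

**Definition 3.3** For $\varepsilon\ge0$ we define the following numbers, which may be infinite.

- $\tau(\varepsilon)$ is the least size of a tree excluding $Y_\varepsilon$.
- $\lambda(\varepsilon)$ is the least $s$ such that every $y\in Y_\varepsilon$ is excluded by some tree of size at most $s$.
- $\kappa(\varepsilon)$ is the least total size of a nonempty finite family of trees $\mathcal T_z$, $z\in Z\subseteq\mathbb R^k$, such that $\mathcal T_z$ excludes $z$ and $Y_\varepsilon\cap[0,1]^k\subseteq Z-\mathbb R^k_+$.

These numbers measure the effort for lower bounds only. Feasible points are free of charge for both kinds of methods.

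**Lemma 3.4** *Let $0<\varepsilon\le1$. There is a nonempty set $Z\subseteq Y_\varepsilon$ of at most $(3/\varepsilon)^d$ points with $Y_{2\varepsilon}\cap[0,1]^k\subseteq Z-\mathbb R^k_+$. Moreover,*
$$\lambda(\varepsilon)\le\min\{\kappa(\varepsilon),\tau(\varepsilon)\}\qquad\text{and}\qquad\kappa(2\varepsilon)\le(3/\varepsilon)^d\,\lambda(\varepsilon).\tag{2}$$

*Proof* Round the points of $Y_{2\varepsilon}\cap[0,1]^k$ up to $\varepsilon\mathbb Z^k$. The results lie in $Y_\varepsilon$. Let $Z$ consist of the maximal ones, or put $Z=\{-2e\}$ if there are none. Distinct maximal points differ in their first $d$ entries, so $Z$ has at most $(\lceil1/\varepsilon\rceil+1)^d\le(3/\varepsilon)^d$ elements. This also gives the second inequality in (2).

The bound $\lambda(\varepsilon)\le\tau(\varepsilon)$ is clear. For $\lambda(\varepsilon)\le\kappa(\varepsilon)$, note that $R(X)$ excludes every point with a negative entry. Any other $y\in Y_\varepsilon$ is excluded if and only if the componentwise minimum $\min\{y,e\}\in Y_\varepsilon\cap[0,1]^k$ is. □

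By (2), we have $\kappa(2\varepsilon)\le(3/\varepsilon)^d\tau(\varepsilon)$. So working in the criterion space loses at most a factor polynomial in $1/\varepsilon$. In the other direction, grafting the trees for all $z\in Z$ onto one another yields
$$\tau(2\varepsilon)\le\lambda(\varepsilon)^{(3/\varepsilon)^d}.\tag{3}$$
The next two sections replace $d$ by $d/2$ in (3).

## 4 Convex relaxations and lower bounding

We describe the lower bound of a node by the value function of the Pascoletti–Serafini scalarization [24]. For $a\in\mathbb R^d$ and $y\in\mathbb R^k$ put
$$\varphi_B(a):=\min_{x\in R(B)}\max\{f_1(x)-a_1,\dots,f_d(x)-a_d,\ f_k(x)\},\qquad\pi(y):=(y_i-y_k)_{i\in[d]},$$
with $\varphi_B\equiv+\infty$ if $R(B)=\emptyset$. Note that $\pi(y+te)=\pi(y)$ for all $t\in\mathbb R$.

**Lemma 4.1** *If $R(B)\neq\emptyset$, then $\varphi_B$ is nonnegative, convex and $1$-Lipschitz. If $B'\subseteq B$, then $\varphi_{B'}\ge\varphi_B$. Finally, $R(B)$ excludes $y$ if and only if $\varphi_B(\pi(y))>y_k$.*

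*Proof* The maximum is jointly convex in $(x,a)$, $1$-Lipschitz in $a$, and at least $f_k(x)\ge0$. These properties survive minimization over the convex set $R(B)$. Monotonicity follows from Assumption 2.1. For $a=\pi(y)$, the maximum is at most $y_k$ if and only if $f(x)\le y$. □

Along a path in a tree we thus see an increasing sequence of convex functions. Grafting the tree of a zone raises the function at one point of our choice, and we know nothing else about its successor. We have to choose these points so that few of them are needed.

Let $\mathcal G$ be the class of functions $g=\varphi+\|\cdot\|$, where $\varphi\colon\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The norm is added only to keep the following sets bounded.

**Definition 4.2** For $g\in\mathcal G$, $a\in\mathbb R^d$ and $\delta>0$, the *Macbeath region* is
$$M_\delta(g,a):=\{v\in\mathbb R^d\mid g(a+v)+g(a-v)\le2g(a)+\delta\}.$$

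This set is closed, convex and symmetric about the origin. Since $g$ is $2$-Lipschitz and $\|a+v\|+\|a-v\|\ge2\|v\|$, we have
$$\{v\mid\|v\|\le\delta/4\}\subseteq M_\delta(g,a)\subseteq\{v\mid\|v\|\le\|a\|+\delta/2\}.\tag{4}$$

The first lemma compares a function with a later one that has not grown much at $a$.

**Lemma 4.3** *Let $g,g'\in\mathcal G$ satisfy $g\le g'$ and $g'(a)\le g(a)+\delta$, and let $v\in M_\delta(g',a)$. Then*

1. *$g'(a+v)\le g(a+v)+3\delta$,*
2. *$M_\delta(g,a+v/2)\subseteq8\,M_\delta(g,a)$.*

*Proof* By the assumptions,
$$g'(a+v)+g(a-v)\le 2g'(a)+\delta\le2g(a)+3\delta.\tag{5}$$
Together with $2g(a)\le g(a+v)+g(a-v)$, this gives the first claim.

Subtracting an affine function from $g$ and $g'$ changes neither the Macbeath regions nor (5). So we may assume $g\ge0$ and $g(a)=0$. Then (5) yields $g(a\pm v)\le3\delta$, and hence $g(b)\le3\delta/2$ for $b:=a+v/2$. Let $u\in M_\delta(g,b)$, so that $g(b+u)+g(b-u)\le4\delta$. From
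$$a\pm\tfrac23u=\tfrac23(b\pm u)+\tfrac13(a-v)$$
we obtain $g(a+\frac23u)+g(a-\frac23u)\le\frac83\delta+2\delta=\frac{14}3\delta$. Since $\frac18=\frac3{16}\cdot\frac23$ and $g(a)=0$, convexity gives $g(a+u/8)+g(a-u/8)\le\frac{14}{16}\delta$. Thus $u/8\in M_\delta(g,a)$. □

The second lemma says that small Macbeath regions are rare. We use John's theorem [16]: for every compact convex set $D\subseteq\mathbb R^d$ with nonempty interior there are a point $\xi$ and an ellipsoid $\mathcal E$ centered at the origin with $\xi+\mathcal E\subseteq D\subseteq\xi+d\,\mathcal E$.

**Lemma 4.4** *For $g\in\mathcal G$ and $\delta,\mu>0$, the set $\{a\in\mathbb R^d\mid|M_\delta(g,a)|\le\mu\}$ is contained in a set of volume at most $C\mu^2\delta^{-d}$.*

*Proof* Let $g=\varphi+\|\cdot\|$, and let $g^*$ be its convex conjugate. The domain $\Sigma$ of $g^*$ lies in the ball of radius $2$ around the origin. On the unit ball around any subgradient of $\varphi$ at $0$ we have $g^*\le-\varphi(0)$. The function
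$$\Delta_a(\xi):=g(a)+g^*(\xi)-\xi^\top a$$
is convex, lower semicontinuous and nonnegative, and it vanishes on $\partial g(a)$. Consequently, $D_a:=\{\xi\mid\Delta_a(\xi)\le\delta\}$ is compact and convex with nonempty interior.

*Step 1.* We show that
$$|D_a|\cdot|M_\delta(g,a)|\ge c\,\delta^d.\tag{6}$$
Fix $\xi_0\in\partial g(a)$ and put $q(v):=g(a+v)-g(a)-\xi_0^\top v$. Let $v\notin M_\delta(g,a)$. Then $q(v)+q(-v)>\delta$, and after a change of sign we may assume $q(v)>\delta/2$. Choose $\xi_1\in\partial g(a+v)$ and put $\alpha:=(\xi_1-\xi_0)^\top v$. We have $\Delta_a(\xi_1)=\alpha-q(v)$, so $\alpha>\delta/2$ and $\Delta_a(\xi_1)\le\alpha$. By convexity,
$$\xi:=\xi_0+\min\{1,\delta/\alpha\}(\xi_1-\xi_0)\in D_a,\qquad(\xi-\xi_0)^\top v=\min\{\alpha,\delta\}>\delta/2 .$$
Hence, $M_\delta(g,a)$ contains every $v$ for which $\xi\mapsto\xi^\top v$ varies by at most $\delta/2$ on $D_a$. If $\mathcal E$ is a John ellipsoid of $D_a$ and $\mathcal E^\circ$ its polar, this implies $\frac{\delta}{4d}\mathcal E^\circ\subseteq M_\delta(g,a)$. Since $|\mathcal E|\le|D_a|$ and $|\mathcal E||\mathcal E^\circ|$ is the squared volume of the unit ball, (6) follows.

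*Step 2.* Consider the smooth function
$$\Psi(a):=\delta\log\int_\Sigma\exp\big((\xi^\top a-g^*(\xi))/\delta\big)\,\mathrm d\xi .$$
Let $\rho_a$ be the probability measure on $\Sigma$ with density $\exp(-\Delta_a/\delta)/I_a$, where $I_a$ is the normalizing integral. Differentiation shows that $\nabla\Psi(a)$ is the mean $\bar\xi$ of $\rho_a$ and that $\delta\nabla^2\Psi(a)$ is its covariance matrix $K_a$, which is positive definite. So $\nabla\Psi$ is injective and takes values in the ball of radius $2$. By a change of variables,
$$\int_{\mathbb R^d}\det\nabla^2\Psi(a)\,\mathrm da\le C.\tag{7}$$

By Markov's inequality, the ellipsoid $\{\xi\mid(\xi-\bar\xi)^\top K_a^{-1}(\xi-\bar\xi)\le2d\}$ has $\rho_a$-measure at least $1/2$. As the density is at most $1/I_a$, we get $\sqrt{\det K_a}\ge cI_a$. Moreover, $I_a\ge\exp(-1)|D_a|$. With (6) it follows that
$$\det\nabla^2\Psi(a)=\delta^{-d}\det K_a\ge c\,\delta^d\,|M_\delta(g,a)|^{-2}.$$
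The set in question is thus contained in $\{a\mid\det\nabla^2\Psi(a)\ge c\delta^d\mu^{-2}\}$, and (7) bounds its volume. □

We can now bound the number of steps, provided that a point with a largest Macbeath region is always chosen first.

**Theorem 4.5** *Let $0<\delta\le2$, let $g_1\le\dots\le g_{r+1}$ belong to $\mathcal G$, and let $a_1,\dots,a_r\in[-1,1]^d$. Suppose that for all $1\le i\le j\le r$*

*(a) $g_{i+1}(a_i)\ge g_i(a_i)+\delta$,*

*(b) $g_j(a_j)\le g_1(a_j)+\delta$,*

*(c) $|M_\delta(g_i,a_j)|\le|M_\delta(g_i,a_i)|$.*

*Then $r\le C\delta^{-d/2}$.*

*Proof* Write $M_i:=M_\delta(g_i,a_i)$ and define the closed sets
$$A_i:=\{b\in a_i+\tfrac12M_i\mid g_{i+1}(b)\ge g_i(b)+\delta/2\}.$$
For $v\in M_i$, convexity of $g_{i+1}$ and (a) give
$$(g_{i+1}-g_i)(a_i+v)+(g_{i+1}-g_i)(a_i-v)\ge2g_{i+1}(a_i)-2g_i(a_i)-\delta\ge\delta .$$
So for every $v\in\frac12M_i$ at least one of the points $a_i\pm v$ lies in $A_i$. Hence $|A_i|\ge2^{-d-1}|M_i|$.

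Suppose that a point $b$ lies in exactly $l\ge1$ of the sets $A_i$, the last of them being $A_j$. Then $g_j(b)\ge g_1(b)+(l-1)\delta/2$. On the other hand, (b) and Lemma 4.3(1) give $g_j(b)\le g_1(b)+3\delta$. Therefore $l\le7$, and for every $\mathcal I\subseteq[r]$
$$\sum_{i\in\mathcal I}|M_i|\le7\cdot2^{d+1}\,\Big|\bigcup_{i\in\mathcal I}A_i\Big|.\tag{8}$$

*Large regions.* By (4), all $A_i$ lie in the ball of radius $2\sqrt d+1$. So (8) shows that at most $C\delta^{-d/2}$ indices satisfy $|M_i|>\delta^{d/2}$.

*Small regions.* Let $\mu=2^{-l}\delta^{d/2}$ with $l\in\mathbb N_0$, and let $\mathcal I:=\{j\mid\mu/2<|M_j|\le\mu\}$ be nonempty with least element $i$. For $j\in\mathcal I$, condition (c) gives $|M_\delta(g_i,a_j)|\le|M_i|\le\mu$. By (b) and $g_1\le g_i$, Lemma 4.3(2) applies with $g=g_i$, $g'=g_j$ and $a=a_j$. It yields
$$|M_\delta(g_i,b)|\le8^d\mu\qquad\text{for all }b\in A_j,\ j\in\mathcal I .$$
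All these regions belong to the same function $g_i$. Lemma 4.4 therefore bounds the volume of $\bigcup_{j\in\mathcal I}A_j$ by $C\mu^2\delta^{-d}$. By (8), the set $\mathcal I$ has at most $C\mu\delta^{-d}=C2^{-l}\delta^{-d/2}$ elements.

Since $|M_i|>0$ by (4), every index has been counted. Summation over $l$ completes the proof. □

## 5 General scheme

We now build a single tree from the trees of individual zones. The nondominated set need not be known in advance. Fix $\eta\ge0$ and $\varepsilon>0$ with $1/\varepsilon\in\mathbb N$, and let $\Gamma:=\varepsilon\mathbb Z^k\cap[0,1]^k$. The zones are handled by a routine with a tolerance, in the spirit of [23].

**Assumption 5.1** For every $y\in\Gamma$, a routine $\texttt{Solve}(y)$ returns either a point $x\in S$ with $f(x)\le y+(\varepsilon+\eta)e$, or a tree of size at most $s$ that excludes $y+\varepsilon e$.

If $\lambda(\eta)$ is finite, such a routine exists with $s=\lambda(\eta)$. Indeed, if there is no such $x$, then $y+\varepsilon e\in Y_\eta$.

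For a box $B$ and $y\in\Gamma$ we put
$$g_B:=\varphi_B+\|\cdot\|,\qquad\operatorname{gap}_B(y):=y_k+\varepsilon-\varphi_B(\pi(y)).$$
By Lemma 4.1, we have $\operatorname{gap}_B(y)\le2$. Furthermore, $R(B)$ excludes $y$ if and only if $\operatorname{gap}_B(y)<\varepsilon$, and it excludes $y+\varepsilon e$ if and only if $\operatorname{gap}_B(y)<0$.

**Algorithm 1** Computing an enclosure with a single branching tree

**Require:** tolerances $\varepsilon,\eta$ and a routine $\texttt{Solve}$

1. Initialize $N=\emptyset$, the candidate set $Y=\Gamma$, and the tree with the single open leaf $X$.
2. **while** there is an open leaf $B$ **do**
3. &emsp;**if** $\operatorname{gap}_B(y)<\varepsilon$ for all $y\in Y$ **then** close $B$
4. &emsp;**else**
5. &emsp;&emsp;Choose $\delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\delta\le\max_{y\in Y}\operatorname{gap}_B(y)<2\delta$.
6. &emsp;&emsp;Among all $y\in Y$ with $\operatorname{gap}_B(y)\ge\delta$, choose one maximizing $|M_\delta(g_B,\pi(y))|$.
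7. &emsp;&emsp;**if** $\texttt{Solve}(y)$ returns a point $x$ **then** add $f(x)$ to $N$ and delete from $Y$ all $y'$ with $f(x)\le y'+(\varepsilon+\eta)e$
8. &emsp;&emsp;**else** graft the returned tree onto $B$ and declare the resulting leaves open
9. **end while**

**return** the tree, the set $L=\{y-\varepsilon e\mid y\in\Gamma\setminus Y\}$ and the set $U(N)$

We first bound the number of grafts along a path.

**Lemma 5.2** *On every path starting at the root, Step 8 is executed at most $C\varepsilon^{-d/2}$ times.*

*Proof* Along a path the functions $\varphi_B$ increase and the set $Y$ shrinks. So the value of $\delta$ does not increase. Fix one value $\delta\le2$. Consider consecutive grafts on the path that use this value, performed at boxes $B_1\supseteq\dots\supseteq B_{r+1}$ for candidates $y^1,\dots,y^{r+1}$. These boxes have nonempty relaxations, so $g_i:=g_{B_i}\in\mathcal G$. Put $a_i:=\pi(y^i)\in[-1,1]^d$. We verify the conditions of Theorem 4.5.

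(a) We have $\operatorname{gap}_{B_i}(y^i)\ge\delta$. Since $R(B_{i+1})$ excludes $y^i+\varepsilon e$, we also have $\operatorname{gap}_{B_{i+1}}(y^i)<0$.

(b) The point $y^j$ was a candidate at the time of the graft at $B_1$. Thus $\operatorname{gap}_{B_1}(y^j)<2\delta$, while $\operatorname{gap}_{B_j}(y^j)\ge\delta$.

(c) For $i\le j$, the point $y^j$ was a candidate at the time of the graft at $B_i$, and $\operatorname{gap}_{B_i}(y^j)\ge\operatorname{gap}_{B_j}(y^j)\ge\delta$. So it took part in the comparison in Step 6.

Hence $r\le C\delta^{-d/2}$. As $\delta\le2$, also $r+1\le C\delta^{-d/2}$. Summing over $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves the claim. □

**Theorem 5.3** *Under Assumptions 2.1 and 5.1, Algorithm 1 terminates. The returned tree has size at most*
$$s^{\,C\varepsilon^{-(k-1)/2}}$$
*and excludes $Y_{\eta+2\varepsilon}$. Every leaf $B$ satisfies $f(R(B))\subseteq L+\mathbb R^k_+$, and $L$ and $U(N)$ form an enclosure of width at most $\eta+2\varepsilon$.*

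*Proof* Each graft replaces a leaf by at most $s$ leaves. Lemma 5.2 therefore gives the size bound and shows that there are finitely many grafts. Every other iteration closes a leaf or deletes an element of $Y$. So the algorithm terminates.

Let $B$ be a final leaf and $x\in R(B)$. Round $f(x)$ up to a point $y\in\Gamma$. The set $R(B)$ does not exclude $y$, but it excludes all remaining candidates. Hence $y\in\Gamma\setminus Y$, and $\ell:=y-\varepsilon e\in L$ satisfies $\ell\le f(x)$. Since the leaves cover $S$, we get $\mathcal N\subseteq L+\mathbb R^k_+$.

By Step 7, for every $\ell\in L$ there is a point of $N$ below $\ell+(\eta+2\varepsilon)e$. Lemma 3.2(2) gives the bound on the width. For $x$ as above, it also follows that $f(x)+(\eta+2\varepsilon)e\in P$, that is, $f(x)\notin Y_{\eta+2\varepsilon}$. □

**Corollary 5.4** *Under Assumption 2.1, for every $0<\varepsilon\le1$,*
$$\tau(2\varepsilon)\le\lambda(\varepsilon)^{C\varepsilon^{-(k-1)/2}}\le\kappa(\varepsilon)^{C\varepsilon^{-(k-1)/2}},$$
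*where $C$ depends only on $k$.*

*Proof* We may assume that $\lambda(\varepsilon)$ is finite. Apply Theorem 5.3 with $\eta=\varepsilon$, $s=\lambda(\varepsilon)$ and the mesh size $1/\lceil2/\varepsilon\rceil\in[\varepsilon/3,\varepsilon/2]$. The second inequality follows from (2). □

**Remark 5.5** If the trees returned by $\texttt{Solve}$ have depth at most $h$, then Lemma 5.2 bounds the depth of the single tree by $Ch\varepsilon^{-(k-1)/2}$. Neither this bound nor Corollary 5.4 involves the number of variables, the number of constraints or any regularity of $\mathcal N$.

## 6 Sharpness of the exponent

In this section, we construct problems whose nondominated set has many shallow dents. Each dent is certified by branching on its own group of binary variables, and these branchings are of no use for the other dents. The objectives are averages of many variables, so that a small tree cannot confine its nodes to a few dents.

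**Theorem 6.1** *Let $0<\varepsilon\le1/(256d)$ and $h\in\mathbb N$. There are an integer $J\ge c\,\varepsilon^{-(k-1)/2}$ and a mixed-binary linear problem (MOP) with $(4k+1)Jh$ variables and $J2^h$ constraints, apart from bounds, for which the following hold.*

1. *For the linear programming relaxation, $\lambda(0)\le2^h$.*
2. *There are $J$ points in $Y_\varepsilon$ such that, for every relaxation satisfying Assumption 2.1, a tree excluding $l$ of them has size at least $2^{hl}$. In particular, $\tau(\varepsilon)\ge2^{hJ}$.*

*Proof* *Construction.* Let $H:=\lfloor1/(16\sqrt{d\varepsilon})\rfloor\ge1$ and $r:=1/(4H)$, so that $r^2\ge16d\varepsilon$. The grid
$$G:=\{\tfrac14+ir\mid i=0,\dots,2H-1\}^d\subseteq[\tfrac14,\tfrac34]^d$$
splits into $J:=(2H)^d/2\ge c\varepsilon^{-d/2}$ pairs $\{b^{j,0},b^{j,1}\}$, $j\in[J]$, of points at distance $r$. For $a\in\mathbb R^d$ and $b\in G$ define
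$$Q(a):=\frac14+\frac{\|a-e\|^2}{4d},\qquad\ell_b(a):=Q(a)+\frac{r^2-\|a-b\|^2}{4d}.$$
The function $\ell_b$ is affine, and its gradient $(b-e)/(2d)$ has entries in $[-1/(2d),0]$. On $[0,1]^d$ we have $\frac14\le Q\le\frac12$ and $\ell_b\le1$. Moreover,
$$\ell_b(b')\le Q(b')\qquad\text{for all distinct }b,b'\in G.\tag{9}$$

Let $\nu:=4Jh$. The variables are $x^1,\dots,x^\nu\in[0,1]^k$ and $z^1,\dots,z^J\in\{0,1\}^h$. The objective is
$$f(x,z):=\frac1\nu\sum_{i=1}^\nu x^i=:(a,t)\in\mathbb R^d\times\mathbb R .$$
Let $\operatorname{par}(\sigma)\in\{0,1\}$ be the parity of $\sigma\in\{0,1\}^h$. The constraints are
$$t\ge\ell_{b^{j,\operatorname{par}(\sigma)}}(a)-\|z^j-\sigma\|_1\qquad\text{for all }j\in[J],\ \sigma\in\{0,1\}^h .\tag{10}$$
They are linear for $z^j\in[0,1]^h$. For binary $z^j$, those with $\sigma\ne z^j$ are redundant because $\ell_b\le1$. So a point is feasible if and only if $t\ge\ell_{b^{j,\operatorname{par}(z^j)}}(a)$ for all $j$.

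*Proof of 1.* Let $y=(a,t)\notin P$. As in Lemma 3.4, we may assume $y\in[0,1]^k$. There is an index $j$ with
$$t<\ell_{b^{j,0}}(a)\qquad\text{and}\qquad t<\ell_{b^{j,1}}(a),\tag{11}$$
since otherwise $x^i=y$ together with suitable parities would be feasible. Branch on the $h$ entries of $z^j$. In each of the $2^h$ leaves, the image $(a',t')$ of every relaxed point satisfies $t'\ge\ell_b(a')$ for one of the two points $b$ of pair $j$. As $\ell_b$ is nonincreasing in each coordinate, $(a',t')\le y$ would contradict (11).

*Proof of 2.* Let $p^j=(\bar a,\bar t)$ be the midpoint of the two points $(b^{j,i},Q(b^{j,i}))$, $i=0,1$. For both points $b$ of pair $j$ we compute
$$\bar t=Q(\bar a)+\frac{r^2}{16d},\qquad\ell_b(\bar a)=Q(\bar a)+\frac{3r^2}{16d}\ge\bar t+2\varepsilon .$$
Hence $\ell_b(\bar a+\varepsilon e)\ge\ell_b(\bar a)-\varepsilon/2>\bar t+\varepsilon$. So $p^j+\varepsilon e$ satisfies (11) and cannot lie above an attainable point. This shows $p^j\in Y_\varepsilon$.

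Consider a tree that excludes $p^j$ for all $j$ in a set $\mathcal J$ of $l$ indices. Equip $[0,1]^{k\nu}\times\{0,1\}^{Jh}$ with the uniform probability measure. The leaves cover this set, so it suffices to show that each has measure at most $2^{-hl}$. Suppose that a leaf $B$ has larger measure.

First, for some $j\in\mathcal J$ an entry of $z^j$ is not fixed in $B$. So $B$ admits both parities of $z^j$.

Second, the product of the edge lengths of $B$ in the continuous variables exceeds $2^{-hJ}\ge\exp(-\nu/4)$. An edge of length $1-\theta$ contributes a factor of at most $\exp(-\theta)$. So these edges lack less than $\nu/4$ of their full length in total. Consequently, the minimum of each $f_i$ over $B$ is below $\frac14$ and its maximum is above $\frac34$. The objectives depend on disjoint sets of variables. Therefore, the continuous variables of $B$ can produce every objective vector in $[\frac14,\frac34]^k$.

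For $i\in\{0,1\}$, choose a binary vector $z$ admitted by $B$ with $\operatorname{par}(z^j)=1-i$, and continuous variables in $B$ with objective vector $(b^{j,i},Q(b^{j,i}))$. None of the nonredundant constraints (10) involves $\ell_{b^{j,i}}$, so this point is feasible by (9). The midpoint of these two points of $S\cap B$ lies in $R(B)$ and has image $p^j$. This contradicts the exclusion of $p^j$. □

**Corollary 6.2** *For mixed-binary linear problems with the linear programming relaxation, the following hold. The lower bounds on $\tau$ remain valid for $R(B)=\operatorname{conv}(S\cap B)$.*

1. *For $0<\varepsilon\le1/(512d)$ and $s=2^h$, $h\in\mathbb N$, there is an instance with $\lambda(\varepsilon)\le s$ and $\tau(2\varepsilon)\ge s^{\,c\,\varepsilon^{-(k-1)/2}}$. If $s\ge6/\varepsilon$, it also satisfies $\kappa(\varepsilon)\le s^k$. So both exponents in Corollary 5.4 are optimal up to a factor depending on $k$.*
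2. *For $0<\varepsilon\le1/(256d)$, there is an instance with $n'\ge c\,\varepsilon^{-(k-1)/2}$ variables for which*
$$\lambda(0)\le2,\qquad\kappa(\varepsilon)\le C\,n'^2,\qquad\tau(\varepsilon)\ge2^{\,n'/(4k+1)} .$$

*Proof* By (2), the instances of Theorem 6.1 satisfy $\kappa(\varepsilon)\le(6/\varepsilon)^d\,2^h$. Apply the theorem with $2\varepsilon$ in place of $\varepsilon$ for the first claim, and with $h=1$ for the second. □

**Remark 6.3** The construction carries over to two further problem classes.

(1) *Continuous quadratically constrained problems.* Replace each binary variable by $\zeta\in[0,1]$ with $\zeta^2\ge\zeta$. On $[0,\frac12]$ and $[\frac12,1]$, the McCormick overestimators of $\zeta^2$ are $\zeta/2$ and $(3\zeta-1)/2$. They force $\zeta=0$ and $\zeta=1$, respectively. So part 1 holds for the McCormick relaxation. The proof of part 2 is unchanged, with the same measure.

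(2) *Pure binary linear problems.* Let all $x^i$ be binary, and let $\nu\ge4Jh$ be any multiple of $64dH^2$. Then the points $(b,Q(b))$, $b\in G$, lie in $\nu^{-1}\mathbb Z^k$. A leaf of measure above $2^{-hJ}$ fixes fewer than $\nu/4$ entries of the $x^i$, so part 2 persists. Rounding $y$ up to $\nu^{-1}\mathbb Z^k$ in the proof of part 1 gives $\lambda(1/\nu)\le2^h$.

**Remark 6.4** The lower bound applies to every method that branches on single variables of the given formulation and bounds each node by a convex upper set containing $f(S\cap B)$. This includes ideal points, supporting hyperplanes and complete convex lower bound sets. It does not apply if one may branch on objective values or derive cuts from the inequalities of a zone, since these are criterion space operations. A few separate trees are no remedy, however. If $Y_\varepsilon$ is divided in any way among $l$ trees, then one of them has at least $2^{hJ/l}$ leaves by Theorem 6.1(2).

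## 7 Application to piecewise linear relaxations

We finally compare zone-dependent piecewise linear relaxations, as proposed in [19], with a single one. Let (MOP) be quadratically constrained, and let $R$ be the McCormick relaxation, scaled as in Assumption 2.1. A finite set of interior breakpoints for the variables divides $X$ into cells. The *piecewise McCormick relaxation* consists of all points of $\mathbb R^n\times\mathbb Z^m$ that lie in $R(B)$ for some cell $B$. Adding breakpoints can only shrink it.

Let $\beta(\varepsilon)$ be the least number such that every $y\in Y_\varepsilon$ is excluded by some piecewise McCormick relaxation with at most that many breakpoints in total. Let $\gamma(\varepsilon)$ be the least total number of breakpoints with which one such relaxation excludes $Y_\varepsilon$. In contrast to a tree, a single relaxation applies every breakpoint in every cell, and the square root saving is lost.

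**Theorem 7.1** *For every quadratically constrained instance and $0<\varepsilon\le1$,*
$$\gamma(2\varepsilon)\le(3/\varepsilon)^{k-1}\beta(\varepsilon).$$
*Conversely, for $0<\varepsilon\le1/(8k^2)$ and $h\in\mathbb N$ there is a mixed-binary quadratically constrained instance with*
$$\beta(0)\le h\qquad\text{and}\qquad\gamma(2\varepsilon)\ge c\,\varepsilon^{-(k-1)}h .$$

*Proof* For the upper bound, unite the breakpoints needed for the points of the set $Z$ from Lemma 3.4.

For the lower bound, let $H:=\lceil1/(2k\varepsilon)\rceil-1\ge 2k$ and $T:=kH$, so that $2\varepsilon<1/T$. Let $W$ be the set of all $q\in\mathbb N_0^k$ with entry sum $T$. Let $W^*\subseteq W$ consist of the vectors whose entries are positive multiples of $k$. It has $\binom{H-1}{k-1}\ge c\varepsilon^{-(k-1)}$ elements. Consider the problem
$$
\begin{aligned}
\min\ &\frac1T\Big(\sum_{q\in W}\chi_q\,q-\sum_{q\in W^*}t_q\,e\Big)\\
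\text{s.t. }&\sum_{q\in W}\chi_q=1,\qquad\chi_q\in\{0,1\}\quad(q\in W),\\
&t_q\le\chi_q,\qquad t_q\le\sum_{i=1}^h\theta_{qi}\quad(q\in W^*),\\
&\theta_{qi}\le2\zeta_{qi},\qquad\theta_{qi}\le2-2\zeta_{qi},\qquad\zeta_{qi}^2\ge\zeta_{qi}\quad(q\in W^*,\ i\in[h]),
\end{aligned}
$$
where $t_q,\theta_{qi},\zeta_{qi}\in[0,1]$. All relaxed objective vectors lie in $[0,1]^k$. In a feasible point all $\zeta_{qi}$ are binary, so all $t_q$ vanish. Hence $f(S)=W/T$.

Suppose that some $\zeta_{qi}$ has no breakpoint. Then the relaxation admits $\zeta_{qi}=\frac12$ and $\theta_{qi}=t_q=\chi_q=1$, with all other variables zero. The image of this point is $(q-e)/T$. It lies in $Y_{2\varepsilon}$, because after adding $2\varepsilon e$ its entry sum is still less than $1$. So each of the variables $\zeta_{qi}$ needs a breakpoint, which proves the bound on $\gamma(2\varepsilon)$.

Now let $y\notin P$. We claim that at most one $q\in W^*$ satisfies $(q-e)/T\le y$. If two distinct vectors $q,q'$ did, then $\max\{q,q'\}-e$ would be a nonnegative integer vector below $Ty$ with entry sum at least $T$. This vector lies above an element of $W$, so $y\in P$, a contradiction.

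If such a $q$ exists, put the breakpoint $\frac12$ on its $h$ variables $\zeta_{qi}$. As in Remark 6.3(1), this forces $t_q=0$. A relaxed point selecting $q$ or an element of $W\setminus W^*$ then has its image in $W/T$. A relaxed point selecting any other $q'\in W^*$ has its image above $(q'-e)/T$. In neither case is the image below $y$. Thus $\beta(0)\le h$. □

## 8 Conclusion

For a fixed number $k$ of linear objectives and monotone convex relaxations, we have determined the worst-case gain from adapting the subdivision to the search zone. Passing from separate trees of accuracy $\varepsilon$ to a single tree of accuracy $2\varepsilon$ raises the size to a power of order $\varepsilon^{-(k-1)/2}$. Passing from separate piecewise McCormick relaxations to a single one multiplies the number of breakpoints by a factor of order $\varepsilon^{-(k-1)}$. Both orders are sharp. In particular, adaptivity in the criterion space can yield an exponential saving that no convex strengthening of the node relaxations reproduces.

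The instances attaining these bounds are constructed for this purpose, and the comparison concerns optimal choices rather than a particular refinement rule. It remains open how large the gain is on structured classes such as energy supply networks, and whether Step 6 of Algorithm 1 has a cheap substitute that works well as a branching rule.
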